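# Worst-Case Event Complexity of Set-Point Consensus for Networked Strict-Feedback Systems via Intermittent State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—State-triggered controllers for uncertain strict-feedback systems are usually certified by excluding Zeno behavior, which still allows a number of transmissions proportional to the elapsed time $T$. This paper determines how many are needed. Each state has its own sensor with an arbitrary fixed threshold, and event times are received exactly. The agents have order $n\ge2$, and their mismatched nonlinearities are unknown apart from a growth bound on the derivatives up to order two. Bounds on the initial states and on the leader are known, and the digraph has a spanning tree rooted at the leader. For a resting leader and no disturbances, we construct a distributed controller with bounded inputs that achieves practical consensus with $O(\ln T)$ events. We also prove that every deterministic controller that keeps states and inputs uniformly bounded needs $\Omega(\ln T)$ events in the worst case. Under disturbances of known and sufficiently small size $\eta$, both bounds have order $\ln T+T/\ln(1/\eta)$. The same controller tracks a moving leader, at an extra cost of at most logarithmically many events per leader event.

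## I. Introduction

When a feedback loop is closed over a network, every transmission costs bandwidth and energy. Event-triggered sampling lowers this cost by transmitting only when a signal has changed enough [1]. Its simplest form is the send-on-delta rule [2], in which a sensor reports whenever its signal has moved by a fixed threshold. Such a sensor needs no model and almost no computation.

For multi-agent systems, state-triggered schemes exist for integrators [3], [4] and for uncertain agents in normal form [5]. Sun, Huang and Song [6] treated strict-feedback agents with unknown mismatched nonlinearities and a send-on-delta sensor on every state. Their design was extended to pure-feedback agents in [7]. The communication guarantee in [5]–[7] is the exclusion of Zeno behavior, which gives at best $O(T)$ events on $[0,T]$.

Further savings are sought in [6] by enlarging the thresholds, but Table I of that paper suggests that this has limits. When the state thresholds are multiplied by ten, the followers' second-state events fall only from 1511 to 1439, and for one agent they rise. This raises a question that does not seem to have been asked: *with these sensors and this uncertainty, how many events does the best controller need?*

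Event times are known to carry information. Kofman and Braslavsky [8] used level-crossing times to stabilize a linear plant at a very low data rate, and [9], [10] quantify the value of timing and of silence. These results use a known model. For unknown linear dynamics, Han, Kostina and Hassibi [11] showed that $\Theta(\ln T)$ bits are necessary and sufficient for optimal regret in online linear-quadratic control, with an encoder that learns the model and transmits it. In the setting of [6], the sensors cannot be redesigned, and the uncertainty is a function rather than finitely many parameters. For that setting we know of no published sublinear bound on the total number of events, and of no lower bound over all controllers.

Under the prior bounds stated in Section II, the contributions are as follows.

- **i)** For arbitrary fixed thresholds, a distributed controller holds practical consensus on a resting leader with $O(\ln T)$ events when there are no disturbances. Small disturbances add $O(T/\ln(1/\eta))$ events.
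- **ii)** The same controller tracks a moving leader on any digraph rooted at the leader. The followers' event count is bounded in terms of the leader's own count.
- **iii)** For $n\ge2$, the order in i) is worst-case optimal among uniformly bounded deterministic controllers, even centralized ones. The logarithmic lower bound is false for $n=1$.

Several ideas are borrowed. Switching through a finite cover of the plant class goes back to [12], and Newton iteration on a running plant is used in [13]. Our count of set-point changes is a potential argument familiar from chip-firing [14]. The lower bound changes the nonlinearity only where the state has not been, as in [15], and it is in the spirit of the bound on the order of root-finding methods in [16].

Section II formulates the problem. Section III treats one agent, and Section IV treats the network. Section V gives the lower bound, and Section VI concludes.

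## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

There are $N$ agents and a leader. The weight $a_{ij}\ge0$ is positive when agent $i$ receives from agent $j$, and $a_{ii}=0$. The weight $\mu_i\ge0$ is positive when agent $i$ receives from the leader. Put $\ell_i=\mu_i+\sum_ja_{ij}$ and $\mathcal H=\operatorname{diag}(\ell_i)-[a_{ij}]$.

Except in Appendix D, $|\cdot|$ is the maximum norm. Positive constants $c,C$ may change from line to line.

### B. Problem Formulation

Agent $i$ is described by

$$\dot x_{i,k}=x_{i,k+1}+f_{i,k}(x_{i,1},\dots,x_{i,k})+\omega_{i,k}(t),\qquad k=1,\dots,n,\tag{1}$$

with input $x_{i,n+1}=u_i$ and output $y_i=x_{i,1}$. The functions $f_{i,k}$ are smooth and unknown. The disturbances are measurable, with $|\omega_{i,k}|\le\eta$ for a known $\eta\in[0,\frac12]$. The model of [6] is the case $\eta=0$.

Each state $x_{i,k}$ has a sensor with threshold $\Delta_{i,k}>0$, and the leader signal $y_0$ has one with threshold $\Delta_0>0$. A sensor with signal $z$ and threshold $\Delta$ transmits at the times

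$$t_0=0,\qquad t_{l+1}=\inf\{t>t_l:|z(t)-z(t_l)|\ge\Delta\},\tag{2}$$

and $\bar z(t)=z(t_l)$ on $[t_l,t_{l+1})$. Thus $\bar z$ is the last level of $z(0)+\Delta\mathbb Z$ visited by $z$, and $|z-\bar z|<\Delta$.

A *controller* assigns to each finite record of event times and values a measurable input, to be applied until the next event. It is *distributed* if $u_i$ uses only the events of agent $i$ and the output events that agent $i$ receives. Let $E(T)$ be the total number of follower events in $(0,T]$, and let $E_0(T)$ be the number of leader events. Define

$$\Psi(t)=\ln(2+t)+\frac{t}{\ln(1/\eta)},\tag{3}$$

where the last term is zero for $\eta=0$.

We seek a distributed controller such that

- all states and inputs are bounded;
- the tracking errors are ultimately of the order of the output thresholds;
- $E(T)$ grows as slowly as possible.

**Assumption 1.** Every agent can be reached from the leader by a directed path.

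**Assumption 2.** There are known $R,Y_0>0$ with $|x_i(0)|\le R$, $|y_0|\le R$ and $|\dot y_0|\le Y_0$.

**Assumption 3.** There is a known positive nondecreasing function $\rho$ such that $f_{i,k}$ and its partial derivatives of order at most two are bounded in absolute value by $\rho(\max_{j\le k}|x_{i,j}|)$.

**Lemma 1.** Under Assumption 1, $\mathcal H^{-1}$ exists and is nonnegative. The vectors $q^T=\mathbf 1^T\mathcal H^{-1}$ and $\pi=\mathcal H^{-1}\ell$ satisfy

$$q_i\ell_i-\sum_jq_ja_{ji}=1,\qquad q^T\mu=N,\qquad\sum_ja_{ij}\pi_j=\ell_i(\pi_i-1).\tag{4}$$

**Proof.** The matrix $[a_{ij}/\ell_i]$ describes a random walk absorbed at the leader, so its Neumann series converges. The identities follow from the definitions and from $\mathcal H\mathbf 1=\mu$. ∎

The number $\pi_i\ge1$ is the mean absorption time of this walk started at $i$.

**Remark 1.** Rule (2) is the state trigger of [6], with $\ge$ in place of $>$ so that events can be detected causally. Assumption 1 is weaker than the balance condition used there. Unlike [6], we require the bounds in Assumptions 2 and 3 to be known. The growth of $\rho$ is unrestricted, and the thresholds need not be small.

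## III. Set-Point Control Using Event Times

In this section the agent index is dropped, the set-point is zero, and sensor $k$ has the levels $\Delta_k\mathbb Z$. A *lattice point* is a point of $\prod_k\Delta_k\mathbb Z$. Let $\mathcal F$ be the class of all $f=(f_1,\dots,f_n)$ allowed by Assumption 3. Each routine below may start between events.

### A. Homing and Probing

The first routine places the state accurately, however coarse the sensors are.

**Lemma 2 (homing).** Let $R,\tau,\epsilon>0$ and let $p$ be a lattice point. There are a controller and constants $M,\tau_->0$ with the following property. For all $f\in\mathcal F$, all disturbances and all $|x(0)|\le R$, the controller stops at a time in $[\tau_-,\tau)$ with $|x-p|\le\epsilon$. Until then, $|x|,|u|\le M$ and

$$|x_1(t)-p_1|\le\max\{|x_1(0)-p_1|,\Delta_1\}+\epsilon.\tag{5}$$

**Proof.** See Appendix A.

A *model* is a $C^1$ map $g$ with the triangular structure of $f$. It has the equilibrium $x_1^*=0$, $x_{k+1}^*=-g_k(x_1^*,\dots,x_k^*)$, with input $u^*=x^*_{n+1}$. The next lemma gives a loop on which all $n$ sensors fire at once.

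**Lemma 3 (probing).** For every model there is a bounded piecewise continuous input $u^\circ$ on $[-2,2]$, smooth near $0$, with an undisturbed solution $x^\circ$ such that:

- $x^\circ(\pm2)=x^*$ and $|x_1^\circ|<2\Delta_1$;
- $p=x^\circ(0)$ is a lattice point with $p_1=0$;
- for each $k$ there is $s_k<0$ with

$$x_k^\circ(s_k)<p_k-\Delta_k,\qquad x_k^\circ<p_k\ \text{ on }[s_k,0),\qquad\dot x_k^\circ(0)>0.\tag{6}$$

**Proof.** See Appendix B.

### B. Learning a Silent Orbit

Fix a model $g$, and suppose that the plant $f$ is close to it. Two operations are used.

A *probe* applies $u^\circ$ from a state $\xi$ near $x^*$. Its *reading* is the vector whose $k$th entry is the first time after $s_k$, on the clock of Lemma 3, at which sensor $k$ reports $p_k$. Let $W(\xi)$ be the reading without disturbances. Appendix C shows that $W$ is a local diffeomorphism, so $w=W(\xi)$ can serve as the state. The controller does not need to know $W$.

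A *rest* applies $u^*+b(t)^Tv$ for one time unit. Here $v\in\mathbb R^n$ is a small parameter, and $b$ is a fixed continuous function.

Let $S(w,v)$ be the undisturbed state after a rest, and let $G(w,v)$ be the undisturbed state after a probe followed by a rest. We call these operations an $S$-step and a $G$-step. In a $G$-step, $v$ may depend on the reading $\hat w$ of its own probe. The function $b$ is chosen so that, for $f=g$,

$$\partial_vS(0,0)=I,\qquad DG(0,0)=[\,J\ \ I\,],\tag{7}$$

which also defines $J$.

The goal is to learn $v_G$ and $v_S$ with $G(0,v_G)=S(0,v_S)=0$. Repeating the rest with $v=v_S$ from $w=0$ gives a periodic orbit too small to keep any sensor firing. This orbit may be unstable, so the length of the silence depends on the accuracy achieved.

The **learning routine** starts near $p$ and applies $u^\circ$ on $[0,2]$. It sets $\hat v_G=\hat v_S=0$ and $\delta=\delta_0$, and then repeats the following stage. The constants $\delta_0$ and $L$ are fixed in Appendix C.

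1. Let $F$ range over $\{G,S\}$, and let $(\alpha,\beta)$ range over zero and the $2n$ unit vectors of $\mathbb R^n\times\mathbb R^n$. For each choice, make a *steering* $G$-step with $v=\hat v_G-J\hat w+\delta\alpha$, followed by a *test* $F$-step with $v=\hat v_F+\delta\beta$.
2. Make one more probe. The outcome of each test has now been read by the probe that follows it, and the start of each $G$-test by its own probe. Let $\hat G$ be the affine map interpolating the $G$-tests. Estimate the start of each $S$-test by applying $\hat G$ to its steering step, and let $\hat S$ be the affine map interpolating the $S$-tests.
3. Complete the current $G$-step with the solution $v$ of $\hat G(\hat w,v)=0$. For $F=G,S$, replace $\hat v_F$ by the solution of $\hat F(0,v)=0$.
4. Make $\lfloor\ln(1/\delta)/(4\ln L)\rfloor$ rests with $v=\hat v_S$. Replace $\delta$ by $\max\{\delta^{3/2},\sqrt\eta\}$.

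**Lemma 4 (learning).** For every model $g$ there are $\epsilon_g\in(0,\Delta_1]$ and $\eta_g,M_g,C_g>0$ with the following property. Suppose that $f\in\mathcal F$ differs from $g$ by less than $\epsilon_g$ in $C^1(\{|x|\le M_g\})$, that $\eta\le\eta_g$, and that the initial state is within $\epsilon_g$ of $p$. Then the learning routine keeps $|x_1|<2\Delta_1$ and $|x|,|u|\le M_g$. It causes at most $C_g\Psi(t)$ events in its first $t$ time units.

**Proof.** See Appendix C.

### C. Controller Design

By the Arzelà–Ascoli theorem, the closure of $\mathcal F$ is compact for $C^1$ convergence on compact sets. Finitely many of the neighborhoods in Lemma 4 therefore cover $\mathcal F$. List the corresponding models, and put

$$\eta_0=\min_g\eta_g,\qquad R_1=\max_gM_g+2\max_k\Delta_k.$$

Fix $\tau>0$. The **holding controller** goes through the list in order. For the current model $g$, it homes to the point $p$ of Lemma 3, with accuracy $\epsilon_g$, time limit $\tau$ and initial radius $R_1+\Delta_1$. It then runs the learning routine with the input clipped to $[-M_g,M_g]$. If an instruction of the routine is undefined, the input is set to zero.

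The controller passes to the next model when the learning routine raises an *alarm*. This happens when $|\bar x_1|\ge2\Delta_1$, or $|\bar x|>M_g+\max_k\Delta_k$, or the routine exceeds its budget of $C_g\Psi(t)$ events.

**Theorem 1.** Let $f\in\mathcal F$ and $\eta\le\eta_0$. Start the holding controller with $|x|\le R_1+\Delta_1$ and $|x_1|\le3\Delta_1$. Then:

- **i)** $x$ and $u$ are uniformly bounded, and $|x_1|\le4\Delta_1$;
- **ii)** every homing lasts less than $\tau$, and $|x|\le R_1$ and $|x_1|\le2\Delta_1$ hold whenever no homing is in progress, including the instant at which one ends;
- **iii)** at most $C\Psi(t)$ events occur in the first $t$ time units, with $C$ independent of $f$, $\eta$ and the initial state.

**Proof.** A model whose neighborhood contains $f$ never raises an alarm, so the list is not exhausted. Up to and including an alarm, the alarm conditions force $|x_1|\le2\Delta_1$ and $|x|\le R_1$. Together with Lemma 2, this gives i) and ii). Each homing has bounded duration and speed, so it causes a bounded number of events. Each learning routine exceeds its budget by at most $n$ events. Summing over the list gives iii). ∎

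## IV. Distributed Control Using Intermittent State Feedback

### A. Controller Design

The probes of an agent are visible to its neighbors, who must not mistake them for motion of the leader. Agent $i$ therefore keeps a set-point $r_i\in y_i(0)+\Delta_{i,1}\mathbb Z$, with $r_i(0)=y_i(0)$, and changes it through a dead zone. Define

$$\bar e_i=\sum_ja_{ij}(r_i-\bar y_j)+\mu_i(r_i-\bar y_0),\qquad\vartheta_i=\ell_i\Delta_{i,1}+4\sum_ja_{ij}\Delta_{j,1}.\tag{8}$$

Agent $i$ runs the holding controller in the coordinates $x_i-(r_i,x_{i,2}(0),\dots,x_{i,n}(0))$. That controller is designed for the growth bound $\rho(\cdot+R)+R$ and the time limit $\tau_i=\Delta_{i,1}/(2Y_0)$.

Whenever no homing is in progress and $|\bar e_i|\ge\vartheta_i$, the agent makes a *move*

$$r_i\leftarrow r_i-\Delta_{i,1}\operatorname{sgn}\bar e_i\tag{9}$$

and restarts its holding controller. A move has priority over an alarm, and simultaneous moves use the values before the moves. The design needs the agent's own weights and its neighbors' output thresholds, but no global information about the graph.

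### B. Closed-Loop Analysis

**Theorem 2.** Consider (1), (2) under Assumptions 1–3, and let $\bar\Delta=\max\{\Delta_0,\Delta_{1,1},\dots,\Delta_{N,1}\}$. There are positive constants $\eta_0,M,T_0,C$, depending only on $n$, $\rho$, $R$, $Y_0$, the thresholds and the graph, such that for $\eta\le\eta_0$ the controller (8), (9) ensures:

- **i)** $|x_i|,|u_i|\le M$;
- **ii)** $|y_i(t)-y_0(t)|\le(11\pi_i+4)\bar\Delta$ for $t\ge T_0$;
- **iii)** there is no Zeno behavior, and for all $T\ge0$,

$$E(T)\le C\left[(1+E_0(T))\ln\Big(2+\frac{T}{1+E_0(T)}\Big)+\frac{T}{\ln(1/\eta)}\right].\tag{10}$$

In particular, $E(T)\le C\Psi(T)$ for a resting leader.

**Proof.** We prove the three claims in order.

**1) Stability analysis.** As long as all $|r_j|\le R$, the translated plants obey the enlarged growth bound. Theorem 1 applies at time zero, and by its part ii) it applies again after every move. Hence $|y_j-r_j|\le4\Delta_{j,1}$. Since $\bar y_j$ and $r_j$ lie on the same lattice, also $|\bar y_j-r_j|\le4\Delta_{j,1}$.

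Introduce the weighted mean and the error

$$\hat r_i=\frac1{\ell_i}\Big(\sum_ja_{ij}r_j+\mu_i\bar y_0\Big),\qquad e_i=\ell_i(r_i-\hat r_i).$$

Then $|\bar e_i-e_i|\le4\sum_ja_{ij}\Delta_{j,1}$, which has two consequences.

- **(M1)** A move requires $|r_i-\hat r_i|\ge\Delta_{i,1}$, and it is directed toward $\hat r_i$.
- **(M2)** If $|r_i-\hat r_i|\ge9\bar\Delta$ and no homing is in progress, a move occurs.

Every move starts a homing, whose duration is bounded below, so moves do not accumulate. By (M1), a move never takes $r_i$ past $\hat r_i$. Induction over the moves gives $|r_i|\le R$ for all time, and i) follows from Theorem 1.

**2) Performance analysis.** Put

$$\lambda(t)=\max\Big\{\lambda_0-\frac{Y_0t}{\max_j\pi_j},\,11\bar\Delta\Big\},\qquad\zeta_i=r_i-y_0-\lambda\pi_i.$$

Since $|r_i-y_0|\le2R$, we can fix $\lambda_0$ so that all $\zeta_i\le-1$ on $[0,\max_j\tau_j]$. Between moves $|\dot\zeta_i|\le2Y_0$. Apart from its jumps, $\zeta_i$ therefore varies by at most $\Delta_{i,1}$ in time $\tau_i$. While all $\zeta_j$ are negative, (4) gives $\hat r_i-y_0\le\lambda(\pi_i-1)+\bar\Delta$, and hence

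$$r_i-\hat r_i\ge\zeta_i+10\bar\Delta.\tag{11}$$

By (M1) and (11), an upward move leaves $\zeta_i\le-10\bar\Delta$. So if negativity ever fails, it first fails through $\zeta_i(t^-)=0$ for some $i$ and some $t>\tau_i$.

Agent $i$ makes no upward move in $(t-\tau_i,t)$, since the last such move would leave $\zeta_i(t^-)\le-9\bar\Delta$. Therefore $\zeta_i\ge-\bar\Delta$ throughout this interval. A homing lasts less than $\tau_i$, so (11) and (M2) force a downward move in the interval. It follows that $\zeta_i(t^-)\le\zeta_i(t-\tau_i)<0$, a contradiction.

The same argument applies to $y_0-r_i$. Thus $|r_i-y_0|\le\lambda\pi_i$, which gives ii).

**3) Event count and exclusion of Zeno behavior.** Speeds are bounded, so every sensor has a positive minimum inter-event time.

Let $V=\sum_iq_i|e_i|$. A move of agent $i$ lowers $|e_i|$ by $\ell_i\Delta_{i,1}$ and raises each other $|e_j|$ by at most $a_{ji}\Delta_{i,1}$. By (4), it lowers $V$ by at least $\Delta_{i,1}$. For simultaneous moves these decrements add, by the triangle inequality. A leader event raises $V$ by at most $N\Delta_0$. If agent $i$ makes $m_i$ moves up to time $T$, then

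$$\sum_i\Delta_{i,1}m_i\le V(0)+N\Delta_0E_0(T).$$

Agent $i$ thus runs the holding controller $m_i+1\le C(1+E_0(T))$ times. By Theorem 1 and the concavity of $\Psi$, it causes at most $C(m_i+1)\Psi(T/(m_i+1))$ events. The function $s\mapsto s\Psi(T/s)$ is increasing, so (10) follows. ∎

**Remark 2.** If $\eta=0$ and $E_0(T)=o(T)$, then (10) gives $E(T)=o(T)$. The average event rate of the whole network then vanishes together with that of the leader.

**Remark 3.** The construction establishes an order of growth, and we do not propose it as a practical design. The list of models and the constants may be very large, $\eta_0$ may be very small, and no simulation is reported. For $\eta>0$, the proof of Lemma 4 needs the readings only to accuracy $O(\eta)$.

## V. Lower Bound on the Number of Events

The main step concerns the planar system

$$\dot x_1=ax_1+x_2,\qquad\dot x_2=ax_2+h(x)+u,\qquad x(0)=(0,R),\tag{12}$$

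with $0<a\le1$ and sensors (2) of thresholds $\Delta_1,\Delta_2$.

**Lemma 5.** There are $c,T_1>0$, depending only on $a,R,M,\Delta_1,\Delta_2$, such that the following holds for $T\ge T_1$. Suppose that a controller with $|u|\le M$ keeps $|x|\le M$ for every smooth $h$ with $\|h\|_{C^2}\le T^{-4}$. Then one such $h$ produces at least $c\ln T$ events in $(0,T]$.

**Proof.** See Appendix D.

**Theorem 3.** Let $n\ge2$ and $y_0\equiv0$, and fix $\rho$, $R$, $M$ and the thresholds. There are $c,T_1>0$ with the following property for all $\eta\in[0,\frac12]$. Suppose that a deterministic controller, possibly centralized, keeps $|x_i|,|u_i|\le M$ for all nonlinearities, initial states and disturbances allowed in Section II. Then for each $T\ge T_1$, some allowed choice of these gives

$$E(T)\ge c\,\Psi(T).$$

**Proof.** Take $f_{1,1}=ax_{1,1}$ and $f_{1,2}=ax_{1,2}+h(x_{1,1},x_{1,2})$, with the linear terms smoothly cut off outside $[-M-1,M+1]$. For small $a=a(\rho,M)$ and large $T$, these functions satisfy Assumption 3. The cut-off is never active in closed loop. Let $x_{1,2}(0)=R$, and let all other initial states and nonlinearities vanish. Let all disturbances other than $\omega_{1,2}$ vanish.

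Everything outside $(x_{1,1},x_{1,2})$ is then determined by the events of these two states. Hence $x_{1,3}$, which is $u_1$ when $n=2$, defines a controller for (12). Set it to zero wherever it would be undefined or exceed $M$ in absolute value. This changes no actual closed loop. With $\omega_{1,2}=0$, Lemma 5 gives $c\ln T$ events.

For $\eta>0$, take instead $h=0$. After any event, compare the constant disturbances $\omega_{1,2}=\pm\eta$. Until the next event the input is the same for both, and after time $s$ the two values of $x_{1,2}$ differ by $2\eta(e^{as}-1)/a$. One of the two disturbances therefore causes an event within time

$$a^{-1}\ln(1+a\Delta_{1,2}/\eta)\le C\ln(1/\eta).$$

Repeating this choice gives at least $T/(C\ln(1/\eta))-1$ events. The larger of the two bounds is at least $c\Psi(T)$. ∎

**Remark 4.** For a resting leader, $n\ge2$, $\eta\le\eta_0$ and a sufficiently large bound $M$, Theorems 2 and 3 show that the optimal worst-case count is

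$$\Theta\Big(\ln T+\frac{T}{\ln(1/\eta)}\Big).$$

The thresholds affect only the constants and $\eta_0$. The worst-case plant in Theorem 3 may depend on $T$.

**Remark 5.** The condition $n\ge2$ is necessary. Take one first-order agent with $x(0)=0$ and $\eta=0$, and put $U=\rho(\Delta)+1$. Apply $U$ until the event at $\Delta$, and then $-U$ until the event at $0$. Record the durations $t_+$ and $t_-$.

Now replay this input periodically, with $t_+$ shortened by $\epsilon$. By comparison of scalar solutions, the state never reaches $\Delta$. By Gronwall's inequality, for small $\epsilon$ it does not reach $-\Delta$ before time $c\ln(1/\epsilon)$. If it does reach $-\Delta$, return to $0$ and replay with a smaller $\epsilon$. Two events thus buy an arbitrarily long silence, and $E(T)$ can be made to grow arbitrarily slowly. Lemma 5 shows that no such replay is possible once the agent has two states.

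## VI. Conclusion

For strict-feedback networks of order at least two with fixed state triggers and known prior bounds, holding consensus on a resting leader takes order $\ln T$ events in the worst case. Small disturbances add order $T/\ln(1/\eta)$. A distributed controller attains this order by learning a silent periodic orbit from event times. We have not determined whether the logarithmic factor per leader event in (10) is needed for a moving leader. The optimal count for nonlinearities with only a Lipschitz bound is also left open.

## Appendix A

**Proof of Lemma 2.** After enlarging $\rho$ by one, it suffices to treat all trajectories satisfying

$$|\dot x_k-x_{k+1}|\le\rho\big(\max_{j\le k}|x_j|\big),\qquad k=1,\dots,n.\tag{13}$$

We prove this version by induction on $n$. We may assume that $|p|\le R$ and $\epsilon\le\min_k\Delta_k$. If $n=1$, put $\Delta_2=\Delta_1$. Let $X=R+3\Delta_1$, and choose

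$$V\in\Delta_2\mathbb Z,\qquad V\ge R+2\Delta_2+\rho(X)+\frac{8X}\tau,\qquad\tau'=\min\Big\{\frac{\epsilon}{12V},\frac\tau{10}\Big\}.$$

While $|x_1|\le X$, the vector $(x_2,\dots,x_n)$ satisfies inequalities of type (13) with the bound $\rho(\max\{X,\cdot\})$. A *call* is a homing of this subsystem with radius $2V$, accuracy $\epsilon$ and time limit $\tau'$. For $n=1$, a call holds $u$ at its target value for time $\tau'/2$, and the last target below is $0$. The controller has three phases.

1. While $\bar x_1\ge p_1$, make calls with target $(-V,0,\dots,0)$.
2. While $\bar x_1<p_1$, make calls with target $(V,0,\dots,0)$.
3. Make one call with target $(p_2,\dots,p_n)$, and stop.

The conditions are checked only between calls. By causality, the guarantees for calls hold up to the first time that $|x_1|=X$, and we argue up to that time.

Every call starts within radius $2V$. By (5), $|x_2|\le5V$ during a call, so a call moves $x_1$ by at most $6V\tau'\le\epsilon/2$. After the first call of Phase 1 or 2, $x_2$ stays within $2\Delta_2$ of its target for the rest of the phase. During that part, $x_1$ moves in the intended direction at speed at least $8X/\tau$.

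Each call of Phase 1 starts with $x_1>p_1-\Delta_1$, and each call of Phase 2 starts with $x_1<p_1$. Consequently,

$$\min\{x_1(0),p_1-\Delta_1\}-\epsilon\le x_1\le\max\{x_1(0),p_1\}+\epsilon$$

in these phases. The last call of Phase 2 contains a time at which $x_1=p_1$, so $|x_1-p_1|\le\epsilon$ throughout Phase 3. This proves (5) and the final accuracy, and it shows that $|x_1|$ never reaches $X$.

The total duration is at most $2(\tau/4)+3\tau'<\tau$. Each call has a positive minimum duration, so there are finitely many calls, and Phase 3 provides $\tau_-$. The bound $M$ follows from the induction. ∎

## Appendix B

**Proof of Lemma 3.** The linearization at $x^*$ is in strict-feedback form, so it is controllable. Hence there is $\epsilon>0$ such that every point within $\epsilon$ of $x^*$ can be reached from $x^*$, and steered to $x^*$, in unit time with $|x_1|<\Delta_1$. It suffices to construct the solution on $[-1,1]$ with both endpoints within $\epsilon$ of $x^*$.

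We add one coordinate at a time. Choose a smooth $x_1$ with $x_1(0)=x_1(\pm1)=0$ and $|x_1|<2\Delta_1$ that satisfies (6).

Suppose that $x_1,\dots,x_k$ have been constructed, with $x_k$ smooth. They solve the first $k$ equations with the continuous input $z=\dot x_k-g_k$. Put $2\gamma=\dot x_k(0)>0$. If $k<n$, choose a level $p_{k+1}>z(0)+\Delta_{k+1}$. Take uniformly bounded smooth functions $z^m$, converging to $z$ in $L^1$, such that

- $z^m\ge z(0)-\gamma$ on a neighborhood of $0$ that is independent of $m$;
- $z^m$ rises from $z(0)$ to $p_{k+1}$ on $[-1/m,0]$, with positive derivative;
- $z^m(\pm1)=x^*_{k+1}$.

Solve the first $k$ equations with input $z^m$ and value $(p_1,\dots,p_k)$ at time $0$. By Gronwall's inequality, the solutions converge uniformly to the previous one. Their derivatives remain positive on a fixed neighborhood of $0$. All the required strict inequalities therefore persist for large $m$. Set $x_{k+1}=z^m$ and $s_{k+1}=-1/m$.

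For $k=n$, approximate $z$ uniformly by a smooth input and argue in the same way. ∎

## Appendix C

**Proof of Lemma 4.**

**Step 1: The maps $W$, $G$ and $S$.** Let $M_g$ exceed $|x^\circ|$, $|u^\circ|$ and $|u^*|$ by at least one. Suppose that $f$ is $C^1$-close to $g$, that $\xi$ is close to $x^*$, and that $\eta$ is small. By (6), $\bar x_k<p_k$ at time $s_k$. The $k$th entry of the reading is then the first later time with $x_k=p_k$. This crossing is transversal and close to time $0$.

By the implicit function theorem, $W$ is $C^2$ near $x^*$, with bounds uniform over such $f\in\mathcal F$. It tends in $C^1$ to the map of the model as $f\to g$. For the model, $W(x^*)=0$ and

$$DW(x^*)=-\operatorname{diag}\big(1/\dot x_k^\circ(0)\big)\,\Phi,$$

where $\Phi$ is the transition matrix along $x^\circ$ from time $-2$ to time $0$. This matrix is invertible. Since the linearization at $x^*$ is controllable, $b$ can be chosen to give (7).

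It follows that $G$ and $S$ are defined on a fixed neighborhood of the origin. They converge in $C^1$ to the maps of the model, which vanish at the origin. They and their derivatives have a common Lipschitz constant $L\ge2$. A disturbance changes each step and each reading by $O(\eta)$.

**Step 2: Choice of constants.** The constants in $O(\cdot)$ depend only on Step 1. Choose a small $\kappa>0$, then a sufficiently small $\delta_0\le\kappa$, and finally small $\epsilon_g$ and $\eta_g\le\delta_0^2$.

We may then assume that $DG$ and $\partial_vS$ are within $\kappa$ of the values (7) on the ball of radius $\sqrt{\delta_0}$. By the implicit function theorem, $v_G$ and $v_S$ exist and are at most $\kappa\delta_0$ in norm. The first stage therefore starts with

$$\eta\le\delta^2,\qquad|w|\le\kappa\delta,\qquad|\hat v_F-v_F|\le\kappa\delta\quad(F=G,S).\tag{14}$$

We show that each stage preserves (14).

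**Step 3: The tests.** If a steering step starts with $|w|\le3L\delta$, it ends at

$$Jw+v-v_G+O(\kappa\delta)=\delta\alpha+O(\kappa\delta).$$

The following test is made at $(0,v_F)+\delta(\alpha,\beta)+O(\kappa\delta)$, and it ends with $|w|\le3L\delta$. By induction, this holds for all tests. For small $\kappa$, the test points of each map thus form a uniformly nondegenerate simplex of size $\delta$.

The arguments and outcomes of the $G$-tests are recorded with error $O(\delta^2)$. So $\hat G$ differs from the first-order Taylor polynomial of $G$ at $(0,v_G)$ by $O(\delta^2)$ at the vertices of the recorded simplex. The difference is affine. For $F=G$ we obtain

$$\hat F-F=O(\delta^2),\qquad D\hat F-DF=O(\delta)\tag{15}$$

within distance $O(\delta)$ of $(0,v_F)$. The arguments of the $S$-tests are therefore estimated with error $O(\delta^2)$, and (15) follows for $F=S$ in the same way.

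**Step 4: Correction and rests.** Since $\partial_v\hat F=I+O(\kappa)$, the equations in item 3 of the routine have unique solutions, which lie within $O(\delta)$ of $v_F$. By (15), after item 3 we have $w=O(\delta^2)$ and $\hat v_F-v_F=O(\delta^2)$.

Each rest in item 4 gives $|w^+|\le L|w|+O(\delta^2)$. Throughout these rests, $|w|=O(\delta^{7/4})\le\kappa\delta^{3/2}$ for small $\delta_0$. This proves (14) for the next stage.

**Step 5: Counting.** The trajectory stays uniformly close to $x^\circ$ or $x^*$, which gives the state and input bounds. Items 1–3 have a fixed duration, so they cause a bounded number of events. During item 4 the state stays within $\min_k\Delta_k/3$ of $x^*$, so each sensor fires at most once.

A stage thus causes $O(1)$ events and lasts at least $c\ln(1/\delta)$. The quantity $\ln(1/\delta)$ is multiplied by $3/2$ at each stage until it reaches $\frac12\ln(1/\eta)$. Hence $O(\Psi(t))$ stages start by time $t$. ∎

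## Appendix D

**Proof of Lemma 5.** After each event we change $h$ in a region that the trajectory has not visited, which leaves the past unchanged. The change forces another event, and it makes that event occur next to a new unvisited region.

Distances are Euclidean. Let $\nu(x)=ax_1+x_2$, so that $\dot x_1=\nu(x)$. Let $\Gamma$ be the union of the lines on which some $x_k$ equals a sensor level. For a large constant $K$, put

$$d_m=T^{-5K^m},\qquad m_*=\Big\lfloor\frac{\ln T}{2\ln K}\Big\rfloor,\qquad d_*=d_{m_*}.$$

The constants $c,C$ do not depend on $K$, $m$ or $T$, and $T$ is large. Constant factors and powers of $T$ are absorbed into powers of $1/d_m$.

**Step 1: The induction.** For $m\le m_*$ we construct smooth functions $h_m$, with $h_0=0$. Let $t_m$ be the $m$th event time of the closed loop for $h_m$, with $t_0=0$. We require

$$\|h_{m+1}-h_m\|_{C^2}\le2d_m,\qquad t_{m+1}-t_m\le C\ln(1/d_m).\tag{16}$$

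Then $\|h_{m_*}\|_{C^2}\le T^{-4}$ and $t_{m_*}\le C\sqrt T\ln T\le T$, which proves the lemma.

Write $p=x(t_m)$ and $d=d_m$. Let $Q$ be the open rectangle $\{|x_k-\bar x_k(t_m)|<\Delta_k,\ k=1,2\}$. The induction maintains three properties.

- **(a)** The disc of radius $2d$ about $p$ lies in $Q$, and $|\nu|\ge d$ on it.
- **(b)** The path $x([0,t_m])$ misses the half-disc $D=\{|x-p|<d,\ (x_1-p_1)\nu(p)>0\}$.
- **(c)** For $m<j\le m_*$, the time spent within $2d_j$ of $\Gamma$ during $[0,t_m]$ is at most $m\,d_j^{1/12}$.

They hold for $m=0$. Assume them for some $m<m_*$. We take $\nu(p)>0$. Otherwise, reverse the signs of $x_1-p_1$ and $\nu$ in the construction.

All changes of $h_m$ will be supported in $D$. By (b), they affect neither the past nor the input that the controller applies until the next event. A *free solution* is a solution of (12) from $(t_m,p)$ under this input, continued without regard to events. It agrees with the closed loop until it reaches $\partial Q$. Its speed is at most $C$ within distance $2$ of $Q$.

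**Step 2: Response to a bump.** Let $A$ be the matrix of the linear part of (12), and let $B=(0,1)^T$. Let $\Phi$ be the transition matrix of $A+B\gamma(t)^T$, where $|\gamma|\le CT^{-4}$. After removing the factor $e^{at}$, the equation is $\dot\xi_1=\xi_2$, $\dot\xi_2=\gamma^T\xi$. For $0\le t-s\le T$ this gives

$$\Phi(t,s)=e^{a(t-s)}\begin{pmatrix}1+O(T^{-2})&(t-s)(1+O(T^{-2}))\\O(T^{-3})&1+O(T^{-2})\end{pmatrix}.\tag{17}$$

Choose a smooth $\psi\ge0$, supported in $(0,1)$, with $\psi(\xi)=\xi^3$ on $[d_*,\frac12]$ and $\|\psi\|_{C^3}\le C$. It is obtained by multiplying $\xi^3$ by cut-offs at the scales $d_*$ and $1$. For $\varrho\in[d/4,d/2]$, let $\chi\ge0$ be a smooth radial cut-off that equals $1$ for $|x-p|\le\varrho-d^5$ and $0$ for $|x-p|\ge\varrho$. Define

$$\phi(x)=\psi\Big(\frac{x_1-p_1}{d^5}\Big)\chi(x),\qquad\phi^\sharp(x)=d^{-5}\psi'\Big(\frac{x_1-p_1}{d^5}\Big)\nu(x)\chi(x).$$

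Both functions are supported in $D$. Their $C^2$ norms are at most $Cd^{-10}$ and $Cd^{-15}$, respectively.

Let $d_*\le s\le d^6$. By (a), every free solution has $\phi(x(\sigma))\ge s^3$ when $\sigma-t_m\in[s/4,s/2]$. Hence, for $t_m+s\le t\le T$, both components satisfy

$$\int_{t_m}^t\Phi(t,\sigma)B\,\phi(x(\sigma))\,d\sigma\ \ge\ c\,s^5e^{a(t-t_m)}.\tag{18}$$

**Step 3: Forcing an event.** Take $\varrho=d/2$, and compare the free solutions for $h_m$ and $h_m+d^{12}\phi$. Their difference solves a linear equation as in Step 2, where $\gamma$ is an averaged gradient of $h_m$ and the forcing is $d^{12}B\phi$. By (18), their second components differ by at least $cd^{42}e^{a(t-t_m)}$ for $t\ge t_m+d^6$.

One of the two solutions therefore reaches distance $1$ from $Q$, for the first time, at some $\tau\le t_m+C\ln(1/d)$. Call this solution $x^0$ and its nonlinearity $h$.

**Step 4: A two-parameter family.** The solution $x^0$ may pass through $D$ many times, so we adapt the radius $\varrho$ to it. Consider the times in $[t_m,\tau]$ at which $x_1^0=p_1$ and $|x^0-p|\le d$. By (a), they are at least $cd$ apart, so there are at most $d^{-3/2}$ of them. Choose $\varrho$ at least $d^3$ away from every value of $|x^0-p|$ at these times.

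Any point of $x^0$ with $0\le x_1-p_1\le d^5$ and $|x-p|\le d/2$ follows one of these times by at most $d^4$. Its distance from $p$ therefore differs from $\varrho$ by at least $d^3-Cd^4>d^5$. So $\chi$ is locally constant at every such point, and

$$\frac{d}{dt}\phi(x^0(t))=\phi^\sharp(x^0(t)).\tag{19}$$

Let $x^\theta$ be the free solution for

$$h_\theta=h+\theta_1(\phi^\sharp-a\phi)+\theta_2\phi.$$

Call $t\in[t_m,\tau]$ *far* if $|x^0(t)-p|\ge d$. At a far time, $\phi(x^0(t))=0$. Integrating by parts with (19), and using $(A-aI)B=(1,0)^T$, we obtain at far times

$$\partial_\theta x^\theta(t)\big|_{\theta=0}=\int_{t_m}^t\Phi(t,\sigma)\begin{pmatrix}1&0\\\partial_2h&1\end{pmatrix}\phi\,d\sigma=z(t)\begin{pmatrix}1+O(T^{-2})&O(T)\\O(T^{-3})&1+O(T^{-2})\end{pmatrix}.$$

Here $z(t)=\int_{t_m}^te^{a(t-\sigma)}\phi\,d\sigma\ge cd^{24}$. The smallest singular value of this matrix is at least $cz(t)/T\ge d^C$.

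On $[t_m,\tau]$ we have $\|\Phi\|\le d^{-C}$. The variational equations then bound the first and second $\theta$-derivatives of $x^\theta$ by $d^{-C}$ for $|\theta|\le d^{17}$. Let $\theta_0$ be a sufficiently high fixed power of $d$. On the square $[-\theta_0,\theta_0]^2$ we have $\|h_\theta-h\|_{C^2}\le d$, $|x^\theta-x^0|\le d$, and

$$|x^\theta(t)-x^{\theta'}(t)|\ge d^C|\theta-\theta'|\qquad\text{at every far time }t.\tag{20}$$

Each $x^\theta$ reaches $\partial Q$ before $\tau$. Let $t'$ be the first such time, which is far by (a), and let $p'=x^\theta(t')$. Draw $\theta$ uniformly from the square. For every point $y$ and $0<\sigma\le1$,

$$\Pr\{|p'-y|\le\sigma\}\le\sigma d^{-C}.\tag{21}$$

To see this, take a $\sigma$-net of the far times with at most $1+T/\sigma$ elements. If $|p'-y|\le\sigma$, then $|x^\theta(t)-y|\le C\sigma$ at some element $t$ of the net. By (20), each of these conditions has probability at most $\sigma^2d^{-C}$.

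**Step 5: Four unlikely outcomes.** Put $d'=d_{m+1}=d^K$, with $K\ge36$.

*(B1) The point $p'$ is within $d'^{1/3}$ of a corner of $Q$, or of a point where $\nu=0$ on a line carrying a side of $Q$.* There are at most eight such points. By (21), the probability is at most $d'^{1/3}d^{-C}$.

*(B2) The point $p'$ is within $d'$ of $x([0,t_m])$.* Divide $[0,t_m]$ into intervals of length $cd'$, the last possibly shorter, on each of which $x$ moves by at most $d'$. Since $p'\in\Gamma$, only intervals that come within $d'$ of $\Gamma$ matter. Each of them is contained in the time set measured in (c) for $j=m+1$. Their number is therefore at most $1+Cm\,d'^{-11/12}$. By (21), the probability is at most $d'^{1/12}d^{-C}$.

*(B3) Before time $t'-d'^{1/2}$, the solution $x^\theta$ comes within $d'$ of the line through which it exits.* Consider a side $x_k=l$ with $l>p_k$; the opposite side is symmetric. Fix $\theta_1$. Let $F(\theta_2)$ be the first time that $x_k^\theta\ge l$, and let $F_-(\theta_2)$ be the first time that $x_k^\theta\ge l-d'$. Cap both times at $\tau$.

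By (a), $F_-\ge t_m+d^6$. After that time, (18) gives $\partial_{\theta_2}x_k^\theta\ge cd^{30}$. With $\epsilon=Cd'd^{-30}$, it follows that $F_-(\theta_2)\ge F(\theta_2+\epsilon)$ whenever $\theta_2+\epsilon\le\theta_0$. Thus

$$\int_{-\theta_0}^{\theta_0}(F-F_-)\,d\theta_2\le2T\epsilon.$$

By Markov's inequality, summed over the four sides, the probability is at most $d'^{1/2}d^{-C}$.

*(B4) For some $m<j\le m_*$, the solution $x^\theta$ spends more than $d_j^{1/12}$ time units of $[t_m,\tau]$ within $2d_j$ of $\Gamma$.* Apply (18) with $s=d_j^{1/6}$. For $t\ge t_m+s$, both components of $\partial_{\theta_2}x^\theta(t)$ are at least $cd_j^{5/6}$. Only a bounded number of lines of $\Gamma$ lie within distance $2$ of $Q$. So $x^\theta(t)$ is within $2d_j$ of $\Gamma$ with probability at most $Cd_j^{1/6}/\theta_0$.

The expected time spent there is at most $s+CTd_j^{1/6}/\theta_0\le d_j^{1/6}d^{-C}$. By Markov's inequality, summed over $j$, the probability is at most $d'^{1/12}d^{-C}$.

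**Step 6: Closing the induction.** The four probabilities sum to at most $d^{K/12-C}$, which is less than one for large $K$. Fix a value of $\theta$ that avoids (B1)–(B4), and set $h_{m+1}=h_\theta$. Then $t_{m+1}=t'$, and (16) holds.

Since (B1) is avoided, only one sensor fires at $t'$, and $|\nu(p')|\ge a\,d'^{1/3}$. Also, $p'$ is at least $d'^{1/3}$ from the boundary of the new rectangle. This gives (a). Avoiding (B4) gives (c).

Since (B2) and (B3) are avoided, the path stays more than $d'$ away from $p'$ before time $t'-d'^{1/2}$. During the remaining time, $\nu$ has the sign of $\nu(p')$, because $Cd'^{1/2}<a\,d'^{1/3}$. Hence $(x_1-p_1')\nu(p')\le0$ there. This gives (b) and completes the proof. ∎
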